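# The Boundedly Rational User Equilibrium with affine latencies: Tight bounds on jumps, branches and exact computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eikenbroek et al. (2018) proved that the best and the worst total travel time of a Boundedly Rational User Equilibrium (BRUE) depend continuously on the indifference band, and they gave examples in which the optimal flow jumps once. We determine how irregular these two problems can be when the latencies are separable, affine and strictly increasing. In a network with $m$ links, the optimal link flow jumps at most $2^{O(m^2)}$ times as the band is scaled. It can jump $2^{\Omega(m^2)}$ times in a series-parallel network with one origin-destination pair. The same bounds hold for the number of local optimizers and for the number of path sets that a branch approach needs. For one origin-destination pair and $N$ paths, with parallel links allowed, the maximum of each number is $(N/m)^{(1+o(1))m}$ when $N/m\to\infty$ and $\log N=o(m)$. Finally, up to polynomial factors, both problems can be solved exactly in time $2^{O(m^2)}$, but not in time $2^{o(m^2)}$ unless the Exponential Time Hypothesis fails. The lower bounds use coefficients with $O(m^2)$ bits.

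*Keywords:* Bounded rationality; Static traffic assignment; Indifference band; Parametric optimization; Exponential Time Hypothesis

## 1. Introduction

In a *Boundedly Rational User Equilibrium* (BRUE), every traveler uses a route whose travel time exceeds the minimum by at most an *indifference band* (Mahmassani and Chang, 1987). Many flows have this property. A policy measure is therefore judged by the BRUE with the smallest and the largest total travel time, called the Best-case and the Worst-case BRUE (Lou et al., 2010).

Eikenbroek et al. (2018) studied these problems with the band as a parameter. They proved that the optimal value is continuous and that the set of optimal link flows is upper semicontinuous. Their examples show that this set can jump. We ask how much further regularity one can expect in the most favorable case, that of affine latencies.

*Jumps, branches and local optimizers.*

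Three counts describe the difficulty of the problem. The number of jumps tells how often the optimal traffic state changes abruptly as the band grows. The number of *branches* tells how many convex pieces of the feasible set, each given by a set of admitted paths, are needed to obtain the optimal value along the way. The number of local optimizers tells in how many places a descent method can stop.

The examples of Eikenbroek et al. (2018) have one jump and need two branches. In a network with $m$ links and $N$ paths, their branch approach ranges over $2^N$ path sets, which can be doubly exponential in $m$. We close this gap. For strictly increasing affine latencies, each of the three counts has maximum $2^{\Theta(m^2)}$ (Theorem 6). The lower bounds need only one origin-destination (OD) pair and a chain of parallel links. For one OD pair we also determine the leading term of the exponent, namely $m\log_2(N/m)$, when $N/m\to\infty$ and $\log N=o(m)$.

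*Solving the Best/Worst-case BRUE.*

Eikenbroek et al. (2018) expected that large instances cannot be solved to global optimality. One might still hope for a running time of $2^{O(m)}$, which suffices to list all paths and even all sets of links. We show that this would contradict the Exponential Time Hypothesis. Under that hypothesis, the exponent of an exact algorithm cannot be $o(m^2)$. For affine latencies we give an algorithm with exponent $O(m^2)$ (Theorem 8).

All lower bounds come from one observation. A flow can use $r$ paths, each making its own $n$ binary choices, in a network with only $O(r+n)$ links. Flow conservation couples these $rn$ choices through a single equation with weights that we can prescribe.

*Related literature.*

Di et al. (2013) described the BRUE set under affine latencies as a union of polyhedra. Basu et al. (2017) proved that the best equilibrium with a multiplicative band is NP-hard to find. Kleer and Schäfer (2016) proved NP-hardness for a worst-case problem with deviations on links. Encoding a subset sum in a chain of link pairs is a standard device, used for instance by Correa et al. (2007). It stores one bit per pair of links, whereas our bounds require $\Omega(m)$ bits per link. Cheng and Jiang (2026) gave tight bounds on how much a multiplicative band can change the total travel time. We are not aware of earlier tight bounds on the three counts above.

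The closest parametric results concern the Wardrop equilibrium as a function of the demand. With one OD pair and affine latencies it can have exponentially many breakpoints (Klimm and Warode, 2019), but at most $2^{O(m)}$, and only $O(m)$ in a series-parallel network (Cominetti et al., 2024). The indifference band thus behaves very differently from the demand.

We use three known techniques. Counting sign vectors is the classical way to bound the number of threshold functions (Muroga, 1971). Davenport–Schinzel sequences are the usual tool for lower envelopes (Sharir and Agarwal, 1995). Compressing a sparse instance by grouping and coloring follows Cygan et al. (2017) and Agrawal et al. (2019), and the latter authors also obtained a quadratic exponent in this way.

Section 2 defines the model and the three counts. Section 3 gives a short list of candidate solutions and constructs the networks for the lower bounds. Section 4 contains the parametric analysis, and Section 5 treats running time. Section 6 shows the mechanism in a small example.

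## 2. Problem formulation

### 2.1. Static traffic assignment

Let $(V,E)$ be a directed network with $m=|E|$ links. Each OD pair $k\in\mathcal K$ has two distinct end nodes, a demand $d_k>0$ and a nonempty set $\mathcal P_k$, consisting of all simple paths from its origin to its destination. Put $\mathcal P=\bigcup_k\mathcal P_k$. A path is determined by its links, so $|\mathcal P|\le 2^m$.

Let $\Lambda$ and $\Delta$ be the OD-path and link-path incidence matrices, and let $\Delta_p$ be the column of path $p$. The feasible flows form the set

$$\mathcal F_0=\{(f,x)\mid \Lambda f=d,\ x=\Delta f,\ f\ge0\}.$$

A path is *used* if $f_p>0$. The following assumption holds in all our results.

**Assumption 1.** The latencies are $l_e(x_e)=a_ex_e+b_e$ with $a_e>0$ and $b_e\ge0$.

The cost of a path is $c_p(x)=\sum_{e\in p}l_e(x_e)$. The total travel time $s(x)=\sum_e x_el_e(x_e)$ is a strictly convex quadratic function on $\mathbb R^m$.

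We allow parallel links. Subdividing them at most doubles $m$, so this convention affects only the constants in the exponents. A *chain* is a series composition of *stages*, each a bundle of parallel links, whose two ends form the only OD pair. Chains are series-parallel.

### 2.2. The Best and Worst-case BRUE

**Definition 1** (BRUE). Let $\varepsilon\in\mathbb R_+^{|\mathcal K|}$. A path $p\in\mathcal P_k$ is *acceptable* at $x$ if $c_p(x)\le c_q(x)+\varepsilon_k$ for all $q\in\mathcal P_k$. A flow $(f,x)\in\mathcal F_0$ is a BRUE if all its used paths are acceptable.

Let $\mathcal F(\varepsilon)$ be the set of BRUE flows. It contains the Wardrop equilibrium and grows with $\varepsilon$. For $P\subseteq\mathcal P$, the *branch* $\mathcal F_P(\varepsilon)$ consists of the feasible flows that use only paths of $P$ and at which all paths of $P$ are acceptable. The branches are polytopes, and their union is $\mathcal F(\varepsilon)$. A superscript $x$ denotes projection onto the link flows.

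The Best-case BRUE problem minimizes $s$ over $\mathcal F^x(\varepsilon)$, and the Worst-case BRUE problem maximizes it. For the problem under consideration, $v(\varepsilon)$ is the optimal value and $\mathcal S^x(\varepsilon)$ is the set of optimal link flows.

### 2.3. Three measures of complexity

We fix $\bar\varepsilon\ge0$ and consider the bands $t\bar\varepsilon$, $t\ge0$. With one OD pair we take $\bar\varepsilon=1$.

**Definition 2.** Consider the Best-case or the Worst-case problem.

(a) The *number of jumps* is the number of points at which $t\mapsto\mathcal S^x(t\bar\varepsilon)$ is discontinuous in the Hausdorff metric.

(b) The *number of branches* is the least size of a family $\mathcal R$ of path sets such that, for every $t\ge0$, some $\mathcal F_P(t\bar\varepsilon)$ with $P\in\mathcal R$ contains an optimal solution.

(c) The *number of local optimizers* is the maximum over $t\ge0$ of the number of local minimizers (Best-case) or local maximizers (Worst-case) of $s$ on $\mathcal F^x(t\bar\varepsilon)$.

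## 3. Structure of the Best/Worst-case BRUE

### 3.1. Patterns and candidate solutions

For $p,q\in\mathcal P_k$ put $\phi_{pq}(x,t)=c_p(x)-c_q(x)-t\bar\varepsilon_k$. The *pattern* of $(f,x)\in\mathcal F(t\bar\varepsilon)$ is the pair $(B,A)$, where $B$ is the set of used paths and

$$A=\{(p,q)\mid p\in B,\ \phi_{pq}(x,t)=0\}.$$

A list of pairs $(B,A)$ is *complete* if, for every $t\ge0$ and $x\in\mathcal F^x(t\bar\varepsilon)$, some $(f,x)\in\mathcal F(t\bar\varepsilon)$ has its pattern in the list.

**Lemma 1.**

(i) *Every network has a complete list of size $2^{O(m^2)}$. For rational input of length $L$, such a list can be computed in time $2^{O(m^2)}L^{O(1)}$.*

(ii) *A network with one OD pair, at most $m$ links and at most $N$ paths, where $N\ge m$, has a complete list of size at most $(4\mathrm eN/m)^m$.*

**Proof.** (i) Consider the affine functions $\phi_{pq}$ on $\mathbb R^{m+1}$ and the linear functions $y\mapsto y^T(\Delta_p-\Delta_q)$ on $\mathbb R^m$. Each family has at most $4^m$ members. By the standard bound for hyperplane arrangements, $H$ affine functions on $\mathbb R^D$ realize at most $(2H+1)^D$ sign vectors. Hence each family realizes $2^{O(m^2)}$ sign vectors. They can be listed in the stated time by adding one function at a time and testing each extension by linear programming.

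A sign vector of the first family determines the set $P$ of acceptable paths. A sign vector of the second then determines, for each $k$, the paths that minimize $y^T\Delta_p$ over $P\cap\mathcal P_k$. Let $B$ consist of these paths, and read off $A$ from the first sign vector. We list all pairs $(B,A)$ obtained in this way.

To prove completeness, let $x\in\mathcal F^x(t\bar\varepsilon)$ and let $P$ be its set of acceptable paths. Then $x$ lies in the polytope

$$X=\sum_k d_k\operatorname{conv}\{\Delta_p\mid p\in P\cap\mathcal P_k\}.$$

Choose $y$ such that $x$ is in the relative interior of the face of $X$ on which the linear function given by $y$ is minimal. This face is the image under $\Delta$ of the feasible path flows supported in the corresponding set $B$. A linear map sends the relative interior of a convex set onto that of its image. So $x=\Delta f$ for a feasible $f$ with support exactly $B$. Since $B\subseteq P$, the flow $(f,x)$ is a BRUE, and its pattern is listed.

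(ii) Let $(f,x)$ be a BRUE. By Carathéodory's theorem for cones, $x$ is a nonnegative combination of at most $m$ of the used paths. This combination meets the demand, because every path leaves the origin exactly once. So we may assume $|B|\le m$.

We have $A=B'\times R$, where $R$ is the set of shortest paths and $B'$ consists of the paths in $B$ whose cost is the minimum plus $t$. On each link of a shortest path, the latency equals the increase in distance from the origin. Hence every path formed by such links is a shortest path, and $R$ is determined by a subset of $E$. The number of patterns is therefore at most

$$2^m\cdot2^m\sum_{j\le m}\binom Nj\le(4\mathrm eN/m)^m.\qquad\square$$

Each pattern contributes at most one candidate solution for each $t$, and the candidate is the same for both problems.

**Lemma 2.** *To each member $\pi=(B,A)$ of a complete list one can assign a closed, possibly empty or unbounded, interval $I_\pi\subseteq[0,\infty)$ and an affine map $x_\pi(t)$ with the following properties.*

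(i) *If $t\in I_\pi$, then $x_\pi(t)\in\mathcal F_B^x(t\bar\varepsilon)$.*

(ii) *Every local minimizer or maximizer of $s$ on $\mathcal F^x(t\bar\varepsilon)$ equals $x_\pi(t)$ for some $\pi$ with $t\in I_\pi$.*

**Proof.** Consider the affine space

$$H_\pi(t)=\{\Delta f\mid \Lambda f=d,\ f_p=0\ \ \forall p\notin B,\ \phi_{pq}(\Delta f,t)=0\ \ \forall (p,q)\in A\},$$

where $f$ is not restricted in sign. It is nonempty for no $t$, for one $t$, or for all $t$. Where it is nonempty, let $x_\pi(t)$ be the unique minimizer of $s$ on it. The spaces $H_\pi(t)$ are parallel and move affinely with $t$, so $x_\pi$ is affine.

Let $I_\pi$ be the set of $t\ge0$ for which $x_\pi(t)$ is defined and lies in $\mathcal F_B^x(t\bar\varepsilon)$. This set is the projection of a polyhedron in the variables $(f,t)$, and hence a closed interval. Property (i) holds by definition.

For (ii), let $x$ be a local optimizer, and choose $f$ such that the BRUE $(f,x)$ has a listed pattern $\pi$. Every $x'\in H_\pi(t)$ near $x$ equals $\Delta f'$ for some $f'$ near $f$ that satisfies the equations of $H_\pi(t)$. Then $f'$ is positive on $B$, and the inequalities $\phi_{pq}<0$ with $p\in B$, $(p,q)\notin A$, remain valid. So $x'\in\mathcal F^x(t\bar\varepsilon)$.

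It follows that $x$ is a local optimizer of $s$ on $H_\pi(t)$. By strict convexity, a local minimizer equals $x_\pi(t)$, and a local maximizer exists only if $H_\pi(t)$ is a single point. In both cases $x=x_\pi(t)$ and $t\in I_\pi$. □

### 3.2. Encoding a matrix equation

Let $\gamma=(\gamma_1,\dots,\gamma_r)$ and $\beta=(\beta_1,\dots,\beta_n)$ be vectors of positive integers, with sums $\Gamma$ and $W$. We encode the equation

$$\gamma^TZ\beta=\tau,\qquad Z\in\{0,1\}^{r\times n},\tag{1}$$

in a network with $O(r+n)$ links. The band represents $\tau\in[0,\Gamma W]$. We write $z^i$ for the $i$th row of $Z$.

**Proposition 3.** *For each of the two problems, one can construct in polynomial time a chain that satisfies Assumption 1 and has at most $r+2n+4$ links and at most $(r+2)2^{n+1}$ paths, together with*

- *an increasing affine function $\varepsilon(\tau)$ with $\varepsilon(0)>0$;*
- *paths $p(i,z)$ and affine functions $w_i(\tau,x)$, for $1\le i\le r$ and $z\in\{0,1\}^n$;*
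- *a function $\Psi(\tau,x)=\tau+\kappa s(x)+\kappa'$, with $\kappa>0$ in the Best-case and $\kappa<0$ in the Worst-case,*

*such that the following holds for all $\tau\in[0,\Gamma W]$.*

(i) *If $Z$ solves* (1)*, then some $x\in\mathcal F^x(\varepsilon(\tau))$ has $\Psi\le0.01$ and $|w_i-\beta^Tz^i|\le0.01$ for all $i$.*

(ii) *If $(f,x)\in\mathcal F(\varepsilon(\tau))$ has $\Psi\le2$, then there is $Z\in\{0,1\}^{r\times n}$ such that all paths $p(i,z^i)$ are used and*

$$|w_i-\beta^Tz^i|\le 2\Psi/\gamma_i+0.01\quad\forall i,\qquad|\tau-\gamma^TZ\beta|\le10\Psi+0.01.$$

(iii) *If $p(i,z)$ is acceptable at a feasible flow for the band $\varepsilon(\tau)$, then $\beta^Tz\le w_i$.*

In both problems, the optimal solutions for the band $\varepsilon(\tau)$ are exactly the minimizers of $\Psi(\tau,\cdot)$ on $\mathcal F^x(\varepsilon(\tau))$.

We first describe what the two networks have in common. Put

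$$U=10^4\,\Gamma W^2,\qquad K=U^5.$$

The first stage contains links $h,1,\dots,r$. The last $n$ stages each consist of a direct link $g_j$ and a detour $e_j$. The *reference path* $p^*$ consists of $h$ and all direct links. The path $p(i,z)$ arises from $p^*$ by replacing $h$ with $i$, and $g_j$ with $e_j$ whenever $z_j=1$.

Write $\varepsilon=\varepsilon(\tau)$ and $\lambda=c_{p^*}(x)$. The *slack* of a path is $\sigma_p=\lambda+\varepsilon-c_p(x)$. Acceptable paths have nonnegative slack, and the converse holds when $p^*$ is a shortest path. The total slack is

$$G=\sum_pf_p\sigma_p=d(\lambda+\varepsilon)-s(x).\tag{2}$$

Define $w_i=\varepsilon-(l_i-l_h)$ and $\tilde\beta_j=l_{e_j}-l_{g_j}$. Thus $w_i$ is the time that a traveler on link $i$ has left for detours, and

$$\sigma_{p(i,z)}=w_i-\tilde\beta^Tz.\tag{3}$$

In both networks, $\tilde\beta\ge\beta$ at every feasible flow. Hence (3) gives (iii).

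Some latencies below have negative intercepts, all at least $-4U$. Adding $4U$ to every latency restores Assumption 1. All paths of a chain have the same number of links, so this preserves cost differences and changes $s$ by a constant.

### 3.3. The Best-case network

We add a link $r+1$ to the first stage. After that stage we insert one more, with a direct link $g_0$ and a link named $0$. Put

$$\gamma_0=2K,\quad\gamma_{r+1}=2K-\Gamma,\quad d=4UK,\quad\varepsilon(\tau)=U+\frac{\tau}{4K},\quad\Psi=\tau+\frac{3(s-dU)}U.$$

The latencies are $l_e=\bar l_e+a_e\xi_e$, where $\xi_e=x_e-u_e$ and the data are as follows.

| Link $e$ | $u_e$ | $\bar l_e$ | $a_e$ |
|---|---|---|---|
| $i=0,1,\dots,r+1$ | $U\gamma_i$ | $U$ | $1/\gamma_i$ |
| $h$ and $g_0$ | $2UK$ | $0$ | $2/K$ |
| $g_j$, $1\le j\le n$ | $4UK$ | $0$ | $\beta_j/(3UK)$ |
| $e_j$, $1\le j\le n$ | $0$ | $\beta_j$ | $\beta_j/(3UK)$ |

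In each stage the $u_e$ sum to $d$, so the $\xi_e$ sum to zero. Every link outside $\{1,\dots,r\}$ has $a_e\le2/K$. Moreover,

$$\tilde\beta_j=\beta_j\Bigl(1+\frac{2x_{e_j}}{3UK}\Bigr).\tag{4}$$

Define $w_{r+1}$ and $p(r+1,z)$ as for the links $1,\dots,r$. Put $w_0=\varepsilon-(l_0-l_{g_0})$, and let $p(0,z)$ be the path through $h$ and $0$ with detours $z$. Then (3) holds for $0\le i\le r+1$.

**Proof of Proposition 3 (Best-case).** (*Two identities*). Let $Q=\sum_ea_e\xi_e^2$. Expanding $s$ gives

$$s=dU+\sum_e(\bar l_e+a_eu_e)\xi_e+Q.$$

Subtract $UKa_e$ from the coefficient $\bar l_e+a_eu_e$ on each link of $p^*$. The resulting coefficients are constant on each stage: they equal $2U$ on the first two stages and $\beta_j$ on $\{g_j,e_j\}$. Since $\lambda=\sum_{e\in p^*}a_e\xi_e$, we get $s=dU+UK\lambda+Q$. With (2), this yields

$$U\Psi=G+4Q.\tag{5}$$

Next,

$$w_i=\frac\tau{4K}+\frac{2\xi_h}K-\frac{\xi_i}{\gamma_i}\quad(1\le i\le r+1),\qquad w_0=\frac\tau{4K}-\frac{5\xi_0}{2K}.$$

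Using $\sum_{i=1}^{r+1}\gamma_i=2K$ and $\sum_{i=1}^{r+1}\xi_i=-\xi_h$, we obtain

$$\sum_{i=0}^{r+1}\gamma_iw_i=\tau+5(x_h-x_0).\tag{6}$$

(*Property* (i)). Let $Z$ solve (1). Put $z^0=z^{r+1}=0$, $\zeta=\Gamma/K$ and $\varphi=\zeta\tau/5$. Define

$$\xi_0=\frac\tau{10},\qquad\xi_h=\frac\tau{10}+\varphi,\qquad\theta=\frac\tau{4K}+\frac{2\xi_h}K,$$

$$\xi_i=\gamma_i\bigl(\theta-(1+\zeta)\beta^Tz^i\bigr)\quad(1\le i\le r+1).$$

Then $\sum_{i=1}^{r+1}\xi_i=\tau/2+4\xi_h-\tau-5\varphi=-\xi_h$, and $0\le\theta\le\tau/K$. Hence $|\xi_i|\le2W\gamma_i$ for $1\le i\le r$, while $\xi_0,\xi_h,\xi_{r+1}\in[0,2\tau]$. In particular, all $x_i=u_i+\xi_i$ are positive and $\sum_{i=1}^rx_i\le\frac32U\Gamma$.

Send $x_i$ along $p(i,z^i)$ for $0\le i\le r+1$, and send $\varphi$ along $p^*$. This flow is feasible and has $w_i=(1+\zeta)\beta^Tz^i$ for all $i$. So $|w_i-\beta^Tz^i|\le\zeta W\le0.01$.

By (4), $\beta\le\tilde\beta\le(1+\zeta)\beta$. The slack of $p(i,z^i)$ therefore lies in $[0,\zeta W]$, and it is zero for $i\in\{0,r+1\}$. Since $w_i\le\varepsilon$ for all $i$ and $\tilde\beta>0$, the path $p^*$ takes a cheapest link in every stage. Thus the flow is a BRUE, and

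$$G\le\tfrac32U\Gamma\zeta W+2U\varphi\le2U\Gamma^2W/K\le1.$$

The links $1,\dots,r$ contribute at most $4\Gamma W^2$ to $Q$. Each of the other $2n+4\le U$ links has $a_e\le2/K$ and $|\xi_e|\le\frac32U\Gamma\le U^2/1000$, so together they contribute at most $1$. Now (5) gives $U\Psi\le21\Gamma W^2\le0.01\,U$.

(*Property* (ii)). In a BRUE, $G\ge0$. So (5) gives $G\le U\Psi$ and $Q\le U/2$. The bound on $Q$ has three consequences.

- For $0\le i\le r+1$ we have $|\xi_i|\le\gamma_i\sqrt U$. Hence $x_i\ge0.9\,U\gamma_i$ and $l_i\ge0.9\,U$.
- For $e\notin\{1,\dots,r\}$ we have $|l_e-\bar l_e|\le\sqrt{a_eQ}\le U^{-2}$. Hence $\sum_j(\tilde\beta_j-\beta_j)\le1/U$.
- We have $x_{e_j}^2\le3UKQ\le U^8$. Hence $\sum_jx_{e_j}\le nU^4\le K$.

A path that contains link $0$ and one of the links $1,\dots,r+1$ has slack at most $\varepsilon-2(0.9\,U-U^{-2})<0$, so it is unused. Every used path is therefore of the form $p(i,z)$, or it contains both $h$ and $g_0$. Paths of the second kind carry a total flow $\varphi=x_h-x_0\ge0$, and each has slack at least $U-W-1\ge U/2$.

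For $1\le i\le r$, let $p(i,z^i)$ have the least slack among the used paths through $i$. For $i\in\{0,r+1\}$, put $z^i=0$. In this case $p(i,0)$ carries at least $0.9\,U\gamma_i-K\ge U\gamma_i/2$ units of flow. Let $\sigma_i\ge0$ be the slack of $p(i,z^i)$. We obtain $G\ge\frac U2\bigl(\sum_{i=0}^{r+1}\gamma_i\sigma_i+\varphi\bigr)$, and therefore

$$\sum_{i=0}^{r+1}\gamma_i\sigma_i+\varphi\le2\Psi.\tag{7}$$

By (3), $w_i=\tilde\beta^Tz^i+\sigma_i$. So $0\le w_i-\beta^Tz^i\le2\Psi/\gamma_i+1/U$. Substituting into (6) gives

$$\tau-\gamma^TZ\beta=\sum_{i=0}^{r+1}\gamma_i\sigma_i-5\varphi+\sum_{i=1}^r\gamma_i(\tilde\beta-\beta)^Tz^i.$$

By (7), the right-hand side has absolute value at most $10\Psi+\Gamma/U\le10\Psi+0.01$. □

### 3.4. The Worst-case network

Here no extra links are needed. Put $d=U\Gamma$ and

$$l_i=\frac{x_i}{\gamma_i},\qquad l_h=\frac{x_h}K,\qquad l_{g_j}=\frac{x_{g_j}-d}K,\qquad l_{e_j}=\beta_j+\frac{x_{e_j}}K,$$

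$$\varepsilon(\tau)=U+\frac\tau\Gamma,\qquad\Psi=\tau+\frac{dU-s}U+0.005.$$

**Proof of Proposition 3 (Worst-case).** Let $\eta=2nd/K\le U^{-3}$. Every feasible flow has $\tilde\beta_j=\beta_j+2x_{e_j}/K$, $\sum_j(\tilde\beta_j-\beta_j)\le\eta$ and $|\lambda|\le\eta$. By (2), $G/U=\Psi-0.005+\Gamma\lambda$. So

$$G/U\le\Psi\le G/U+0.006.\tag{8}$$

Flow conservation in the first stage gives

$$\sum_{i=1}^r\gamma_iw_i=\tau+(1+\Gamma/K)x_h.\tag{9}$$

(*Property* (i)). Let $Z$ solve (1). Send $x_h=\Gamma\eta/(1+\Gamma/K)$ along $p^*$, and send

$$x_i=\gamma_i(\varepsilon+x_h/K-\beta^Tz^i-\eta)>0$$

along $p(i,z^i)$. These amounts sum to $d$, and $w_i=\beta^Tz^i+\eta\le\varepsilon$. So $p^*$ is a shortest path, and each $p(i,z^i)$ has slack in $[0,\eta]$. The flow is a BRUE with $G\le d\eta+x_h\varepsilon\le3U\Gamma\eta$. By (8), $\Psi\le0.01$.

(*Property* (ii)). By (8), $G\le U\Psi\le2U$. Every path through $h$ has slack at least $U/2$, so $x_h\le4$. All $w_i$ are nonnegative: this follows from (3) if $x_i>0$, and from $l_i=0$ otherwise. Hence (9) gives $w_i\le\Gamma W+8\le U/2$, and

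$$x_i=\gamma_i(\varepsilon+l_h-w_i)\ge U\gamma_i/2.$$

Let $p(i,z^i)$ have the least slack $\sigma_i$ among the used paths through $i$. As in (7), $\sum_i\gamma_i\sigma_i+x_h\le2\Psi$. From $w_i=\tilde\beta^Tz^i+\sigma_i$ we get $|w_i-\beta^Tz^i|\le2\Psi/\gamma_i+\eta$. Substituting into (9) gives $|\tau-\gamma^TZ\beta|\le4\Psi+\Gamma\eta$. □

## 4. Parametric analysis

### 4.1. Upper bounds

A *Davenport–Schinzel sequence of order four* has no two equal adjacent symbols and no subsequence $a,b,a,b,a,b$ with $a\ne b$. Such a sequence on $M$ symbols has length $O(M\log M)$. This is a weak form of a theorem of Szemerédi (1974).

**Lemma 4.** *Suppose there is a complete list of size at most $M$, where $M\ge2$. Then, for both problems, the numbers of branches and of local optimizers are at most $M$, and the number of jumps is $O(M\log M)$.*

**Proof.** The first two claims follow directly from Lemma 2.

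For the jumps, put $s_\pi(t)=s(x_\pi(t))$, a polynomial of degree at most two. Call $\pi$ *active* at $t$ if $t\in I_\pi$ and $s_\pi(t)=v(t\bar\varepsilon)$. By Lemma 2,

$$\mathcal S^x(t\bar\varepsilon)=\{x_\pi(t)\mid\pi\text{ is active at }t\}.$$

At most $2M$ points are endpoints of the intervals $I_\pi$. Let $t^0$ be any other point. Patterns that are inactive at $t^0$ stay inactive nearby. If all active patterns have the same polynomial, they all stay active nearby, and $\mathcal S^x$ is continuous at $t^0$. So two different polynomials are active at each jump that is not an endpoint. In particular, there are finitely many such jumps $t_1<\dots<t_J$.

For each polynomial that occurs, take the union of the intervals $I_\pi$ that belong to it. Call each connected component, together with the polynomial, an *arc*. There are at most $M$ arcs. At each $t_j$ choose an active arc that differs from the one chosen at $t_{j-1}$.

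Suppose two arcs alternate at six of these points. The four inner points lie in both arcs, so the two polynomials are different. Their difference has weakly alternating signs at these four points. Its third divided difference is zero and is a sum of four terms of the same weak sign. Hence the difference vanishes at all four points and is the zero polynomial, a contradiction.

The chosen arcs thus form a Davenport–Schinzel sequence of order four, and $J=O(M\log M)$. □

### 4.2. Lower bounds

We choose $\gamma$ and $\beta$ so that the optimal solution runs through the states of a binary counter with $rn$ bits.

**Lemma 5.** *Let $r\ge2$ and $n\ge4$. For each of the two problems, the chains with at most $r+2n+4$ links and at most $(r+2)2^{n+1}$ paths include*

(i) *one with at least $2^{n(r-1)}-1$ jumps and at least $2^{nr}$ branches;*

(ii) *one with at least $2^{n(r-1)}/r$ local optimizers.*

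**Proof.** (i) Apply Proposition 3 with $\beta_j=2^{j-1}$ and $\gamma_i=2^{n(i-1)}$, so that $\Gamma W=2^{nr}-1$. Every integer $T\in[0,\Gamma W]$ equals $\gamma^TZ\beta$ for exactly one $Z$. For this matrix, $\beta^Tz^i$ is the $i$th digit $T_i$ of $T$ in base $2^n$.

By property (i), every optimal flow for $\varepsilon(T)$ has $\Psi\le0.01$. The matrix provided by property (ii) then satisfies $|T-\gamma^TZ\beta|<1$, so it is the matrix of $T$. Hence every optimal flow uses the paths $p(i,z^i)$ and satisfies

$$|w_i(T,x)-T_i|\le0.03\qquad(1\le i\le r).\tag{10}$$

(*Jumps*). Let $\tau\in[0,\Gamma W]$ be arbitrary. An optimal flow for $\varepsilon(\lfloor\tau\rfloor)$ is feasible for $\varepsilon(\tau)$, so the optimal value of $\Psi(\tau,\cdot)$ is at most $1.01$. Since $\gamma_2\ge16$, property (ii) shows that

$$\omega(\tau)=\min\{w_2(\tau,x)\mid x\in\mathcal S^x(\varepsilon(\tau))\}$$

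is always within $1/4$ of an integer.

Let $T\le\Gamma W$ be a positive multiple of $2^n$. The second digits of $T-1$ and $T$ differ. If $\mathcal S^x(\varepsilon(\tau))$ were continuous on $[T-1,T]$, then $\omega$ would be continuous there. By (10), it would take a value in $\frac12+\mathbb Z$, which is impossible. So each of these $2^{n(r-1)}-1$ disjoint intervals contains a jump.

(*Branches*). Suppose the branch of a path set $P$ contains an optimal flow $(f,x)$ for $\varepsilon(T)$ and an optimal flow $(f',x')$ for $\varepsilon(T')$. The paths $p(i,z^i)$ that belong to $T$ are used by $f$. They therefore lie in $P$ and are acceptable at $x'$. Property (iii) and (10) give $T_i\le T_i'+0.03$ for all $i$. By symmetry, $T=T'$. So the $2^{nr}$ integers require different branches.

(ii) Take $\beta_j=2^{j-1}$ and $\gamma_i=1$. Then $\gamma^TZ\beta$ takes at most $r2^n$ values, so some value $T$ is taken by at least $2^{n(r-1)}/r$ matrices. For each of them put

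$$X_Z=\{x\in\mathcal F^x(\varepsilon(T))\mid\Psi\le0.01,\ |w_i-\beta^Tz^i|\le0.03\ \ \forall i\}.$$

These sets are compact and pairwise disjoint. They are nonempty by property (i). By property (ii), they cover all points of $\mathcal F^x(\varepsilon(T))$ with $\Psi\le0.01$.

Let $x$ minimize $\Psi$ on $X_Z$. Every feasible point near $x$ lies in $X_Z$ or has $\Psi>0.01$. So each $X_Z$ contains a local optimizer. □

The two lemmas combine into our first main result.

**Theorem 6.** *Under Assumption 1, consider any of the three numbers in Definition 2, for either the Best-case or the Worst-case BRUE.*

(i) *In every network with $m$ links, and for every $\bar\varepsilon\ge0$, the number is at most $2^{O(m^2)}$. In some chain with at most $m$ links, it is at least $2^{m^2/8-O(m)}$.*

(ii) *Let $C(m,N)$ be its maximum over networks with one OD pair, at most $m$ links and at most $N$ paths. If $32m\le N\le2^{m/4}$ and $\ell=\log_2(N/m)$, then*

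$$m\ell-O(m+\ell^2)\le\log_2C(m,N)\le m\ell+O(m).$$

*In particular, $C(m,N)=(N/m)^{(1+o(1))m}$ if $N/m\to\infty$ and $\log N=o(m)$.*

**Proof.** The upper bounds follow from Lemmas 1 and 4.

For the lower bounds, apply Lemma 5 with $r=m-2n-4$. In (i), take $n=\lfloor m/4\rfloor$ with $m$ large. Then $n(r-1)=m^2/8-O(m)$.

In (ii), take $n=\lfloor\ell\rfloor-1$. Then $n\ge4$, $r\ge2$ and $(r+2)2^{n+1}\le m2^\ell=N$. Moreover,

$$n(r-1)\ge(\ell-2)(m-2\ell-3)\ge m\ell-2m-2\ell^2.\qquad\square$$

The jumps in Lemma 5 do not come from a poor choice among tied solutions. The argument for $\omega$ applies to every selection $x(\tau)\in\mathcal S^x(\varepsilon(\tau))$.

**Remark 1** (Reformulations). The bilevel model of Eikenbroek et al. (2018, Proposition 1 and Theorem 5) represents $\mathcal F^x(\varepsilon)$ as the image of a box under a continuous map $\rho\mapsto x(\rho)$. Every preimage of a local optimizer is a local optimizer of $s(x(\rho))$. So that model inherits the lower bounds on local optimizers.

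Similarly, a mixed-binary convex formulation with $k$ binary variables represents $\mathcal F^x(\varepsilon)$ as a union of $2^k$ convex sets. Each of them contains at most one local minimizer of $s$ on $\mathcal F^x(\varepsilon)$. For some chains and bands, therefore, $k\ge m^2/8-O(m)$, regardless of the number of continuous variables and constraints.

## 5. Solving the Best/Worst-case BRUE

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. By Impagliazzo et al. (2001), it also excludes a running time that is subexponential in the number of variables plus clauses.

Call a formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs at most three times. Any 3-SAT formula can be made sparse with a linear increase in size: give each occurrence its own variable, and link the copies by a cycle of implications (Tovey, 1984). So ETH excludes time $2^{o(\nu)}$ for sparse formulas with $\nu$ variables.

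Equation (1) is a subset sum problem with $rn$ items, but these items are the products $\gamma_i\beta_j$ of only $r+n$ numbers. The next lemma shows that it can nevertheless encode quadratically many Boolean variables.

**Lemma 7.** *Given a sparse formula with $\nu$ variables, one can compute in polynomial time positive integers $\gamma_1,\dots,\gamma_r,\beta_1,\dots,\beta_n,T$ of $O(\nu)$ bits, with $r+n=O(\sqrt\nu)$, such that the formula is satisfiable if and only if $\gamma^TZ\beta=T$ for some $Z\in\{0,1\}^{r\times n}$.*

**Proof.** (*Placing the formula in a grid*). Let $k=\lceil\sqrt\nu\rceil$ and $q=9k+21$. Each variable shares a clause with at most six others. Color the variables greedily with seven colors so that the variables of a clause get different colors. Split the color classes into groups of size at most $k$, with at most $k+7$ groups in total.

Two clauses *conflict* if both contain a variable from the same group. Each clause conflicts with fewer than $9k$ others. So we can color the clauses greedily with $9k$ colors such that conflicting clauses get different colors.

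In a $q\times q$ grid of binary unknowns, place each occurrence of a variable in the row of its group and in the column of the color of its clause. The two colorings ensure that different occurrences get different cells. A column holds at most $k+7$ clauses. Using $2(k+7)$ further rows, give each clause two additional cells $y,y'$ in its column.

Require the cells of consecutive occurrences of each variable to be equal. For each clause, require

$$(\text{sum of its literals})-y-y'-1=0,$$

where a negated literal with cell $z$ stands for $1-z$. This system has a binary solution if and only if the formula is satisfiable.

Each equation involves a single row or a single column, and each row or column has at most $q$ equations. On binary matrices, every residual is an integer in $[-3,3]$. Add the equations of each row, and those of each column, with weights $1,4,4^2,\dots$. Such a sum vanishes only if all its residuals vanish, because the first nonzero residual is not divisible by $4$. We obtain an equivalent system

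$$\sum_{j=1}^q\alpha_{lj}z_{lj}=\alpha_{l0},\qquad\sum_{i=1}^q\alpha'_{il}z_{il}=\alpha'_{0l}\qquad(1\le l\le q),\tag{11}$$

whose residuals have absolute value below $4^q$ on all binary matrices.

(*Combining the equations*). For each of the first $2q$ odd primes, take its least power that is at least $4^q$. Call these numbers $\mu_1,\dots,\mu_q,\mu'_1,\dots,\mu'_q$. Put $\mu_0=2^{q^2}$, and let $\mu=2^{O(q^2)}$ be the product of all $2q+1$ moduli.

By the Chinese remainder theorem, there are integers $\gamma_1,\dots,\gamma_q,\beta_1,\dots,\beta_q\in[1,\mu]$ and $T\in[q^2\mu^2,q^2\mu^2+\mu)$ with the following residues. Here $1\le l\le q$, and $\delta_{il}$ is the Kronecker symbol.

| | mod $\mu_l$ | mod $\mu'_l$ | mod $\mu_0$ |
|---|---|---|---|
| $\gamma_i$ | $\delta_{il}$ | $\alpha'_{il}$ | $2^{q(i-1)}$ |
| $\beta_j$ | $\alpha_{lj}$ | $\delta_{jl}$ | $0$ |
| $T$ | $\alpha_{l0}$ | $\alpha'_{0l}$ | $0$ |

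Let $Y=\sum_{i,j\le q}\gamma_i\beta_jz_{ij}$. Modulo $\mu_l$ and $\mu'_l$, the difference $Y-T$ equals the corresponding residual of (11). Modulo $\mu_0$ it is zero. Hence a binary matrix solves (11) if and only if $Y\equiv T\pmod\mu$.

(*Removing the modulus*). Let $q'=O(q)$ be the least integer with $2^{qq'}>q^2\mu$. Append

$$\gamma_{q+i}=\mu\,2^{q(i-1)}\quad(1\le i\le q'),\qquad\beta_{q+j}=2^{j-1}\quad(1\le j\le q).$$

Thus $r=q+q'$ and $n=2q$. The matrix $Z$ now has four blocks, and the grid is the upper left one.

Suppose the grid solves (11). Then $(T-Y)/\mu$ is an integer in $[0,q^2\mu]$. Write its binary digits in the lower right block, and set the other two blocks to zero. This gives $\gamma^TZ\beta=T$.

Conversely, suppose $\gamma^TZ\beta=T$. The lower blocks contribute a multiple of $\mu$. Reducing modulo $\mu_0$ gives

$$\sum_{i,j\le q}2^{q(i-1)+j-1}z_{i,q+j}\equiv0\pmod{2^{q^2}}.$$

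The sum lies in $[0,2^{q^2})$, so the upper right block is zero. Therefore $Y\equiv T\pmod\mu$, and the grid solves (11). □

This gives our second main result.

**Theorem 8.** *Consider the Best-case or the Worst-case BRUE under Assumption 1, with $m$ links and rational input of length $L$.*

(i) *The value $v(\varepsilon)$ and an optimal flow can be computed exactly in time $2^{O(m^2)}L^{O(1)}$, for any number of OD pairs.*

(ii) *Unless ETH fails, no algorithm computes $v(\varepsilon)$ exactly in time $2^{o(m^2)}L^{O(1)}$, even for chains.*

**Proof.** (i) Take $\bar\varepsilon=\varepsilon$ and $t=1$, and compute the list of Lemma 1(i). For each $\pi$, the point $x_\pi(1)$, if it exists, is found by solving a linear system. A linear program tests whether $1\in I_\pi$ and, if so, returns a path flow. Both have size $2^{O(m)}L^{O(1)}$. By Lemma 2, an optimal solution is among the candidates that pass the test.

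(ii) Apply Lemma 7 to a sparse formula. If $T>\Gamma W$, the formula is unsatisfiable. Otherwise, build the chain of Proposition 3. It has $m=O(\sqrt\nu)$ links and $L=\nu^{O(1)}$.

If the formula is satisfiable, property (i) gives $\min\Psi(T,\cdot)\le0.01$ on $\mathcal F^x(\varepsilon(T))$. Conversely, if this minimum is at most $0.01$, property (ii) gives a binary $Z$ with $|T-\gamma^TZ\beta|\le0.11$. Then $\gamma^TZ\beta=T$, and the formula is satisfiable.

The minimum equals $T+\kappa v(\varepsilon(T))+\kappa'$. An algorithm as in (ii) would therefore decide sparse formulas in time $2^{o(\nu)}$. □

## 6. Illustrative example

The counter is easiest to see in the Worst-case network when the slopes $1/K$ are set to zero. This limiting case lies outside Assumption 1 and serves only as an illustration.

Take $\gamma=(1,4)$, $\beta=(1,2)$ and $d=500$. The first stage has latencies $l_h=0$, $l_1=x_1$ and $l_2=x_2/4$. Two further stages offer detours of length $1$ and $2$ next to direct links of length $0$. The network has seven links and twelve paths.

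Let $\varepsilon=100+\tau/5$ with $\tau\in[0,15]$. The shortest path has cost zero, so $v(\varepsilon)\le500\,\varepsilon$. Equality requires every used path to have cost exactly $\varepsilon$. Then $h$ is unused, and both other links of the first stage are needed to carry the demand. The allowances $w_i=\varepsilon-l_i$ must be spent completely on detours, so $w_1,w_2\in\{0,1,2,3\}$. Flow conservation reads

$$w_1+4w_2=\tau.$$

Hence $v(\varepsilon)$ touches the line $500\,\varepsilon$ exactly at $\tau=0,1,\dots,15$. The first carry looks as follows.

| $\tau$ | $\varepsilon$ | $(w_1,w_2)$ | $(x_1,x_2)$ |
|---|---|---|---|
| 2 | 100.4 | (2, 0) | (98.4, 401.6) |
| 3 | 100.6 | (3, 0) | (97.6, 402.4) |
| 4 | 100.8 | (0, 1) | (100.8, 399.2) |
| 5 | 101.0 | (1, 1) | (100.0, 400.0) |

As in Lemma 5, each of the sixteen points needs its own branch. So this small network already needs more branches than it has paths.

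The effect grows quickly. Under Assumption 1, Lemma 5 with $n=24$ and $r=48$ gives a chain with 100 links and fewer than $2^{31}$ paths whose Best-case BRUE jumps at least $2^{1128}-1$ times.

## 7. Conclusion

The optimal value of the Best/Worst-case BRUE is continuous in the indifference band, but the solutions behind it can be very irregular. For strictly increasing affine latencies, the largest possible numbers of jumps, branches and local optimizers are all $2^{\Theta(m^2)}$. Under ETH, the quadratic exponent is also optimal for exact computation. The lower bounds hold for one OD pair in a series-parallel network, and so they extend to every larger class of networks and latencies.

Two limitations remain. Our upper bounds rely on affine latencies, and we do not know whether the bound on jumps extends to the Bureau of Public Roads function. Our lower bounds concern exact optima and use coefficients with $O(m^2)$ bits, so they do not exclude a much smaller family of flows that is nearly optimal for every band.
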